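# Variance Stabilization in Multivariate Nonparametric Regression under an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

We determine the cost of holding the variance of a regression estimate to a common level at all points. The predictor has an arbitrary distribution on the unit cube of $\mathbb R^d$, and the regression function has known smoothness $s>0$. For Gaussian errors of constant variance, in the worst case over designs, the optimal rate $n^{-2s/(2s+d)}$ survives stabilization if and only if $d\ge 2s$. Otherwise the best rate, among all estimates, is $n^{-1/2}$. For $d>2s$ and every design, we find the exact asymptotic value of the least integrated squared maximum bias compatible with a given conditional variance. If $d=2s$ and the density is positive almost everywhere on the support, this value depends on the design only through the volume of the support. It is attained by linear estimates which do not use the design distribution. Under smoothness and moment conditions on the response alone, these estimates admit adaptation by pilot estimates, and give confidence intervals of equal width, at almost every point of every design.

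*Key words and phrases:* variance stabilization, local scaling, nearest neighbors, singular design, bias–variance trade-off, minimax risk, weak convergence, adaptation.

## 1. INTRODUCTION

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$, with $X$ in the cube $I=[0,1)^d$ and $Y$ real. Put
$$r(x)=E(Y\mid X=x),\qquad \sigma^2(x)=\operatorname{var}(Y\mid X=x),\qquad \mathbf X=(X_1,\dots,X_n).$$
The law $\mu$ of $X$, called the design, is arbitrary. We write $f$ for the density of its absolutely continuous part.

Mack and Müller [15], building on Krieger and Pickands [13] and Abramson [1], studied the Nadaraya–Watson estimate with bandwidth $tn^{-1/(d+4)}$ at a point where $\mu$ has a positive, twice differentiable density. They showed that its error converges weakly as a process in $t$, so that $t$ may be taken from a pilot estimate. One use they proposed is *variance stabilization*. With $t^d$ proportional to $\sigma^2(x)/f(x)$, the asymptotic variance is the same at every $x$, and so is the width of confidence intervals for the mean of the estimate. For constant $\sigma^2$ this is nearest neighbor scaling.

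Equal precision requires wide windows where data are scarce. How much bias must it cost, and what remains of the method when the density is irregular or does not exist?

Fix $s>0$, and let $\mathcal P$ be the space of polynomials in $d$ variables of degree less than $s$. Let $\mathcal F_x$ consist of the measurable $r$ for which
$$|r(y)-p(y-x)|\le |y-x|^s,\qquad y\in I,$$
for some $p\in\mathcal P$ whose coefficients are at most 1 in absolute value. On $\mathcal F_x$, the conditional bias of $\sum_i w_iY_i$ at $x$ is at most
$$\beta(x,w)=\sum_{|\alpha|<s}\Big|\sum_i w_i(X_i-x)^\alpha-1_{\{\alpha=0\}}\Big|+\sum_i|w_i|\,|X_i-x|^s .$$
For real $k>0$ put
$$\beta_k(x)=\min\{\beta(x,w):\ \|w\|^2\le 1/k,\ \max_i|w_i|\le\gamma\},\qquad r_{n,k}(x)=\sum_i w_{k,i}Y_i, \tag{1}$$
where $\|\cdot\|$ is the Euclidean norm and $w_k=w_k(x)$ is the minimizer of least norm. The cap $\gamma\in(0,\infty]$ is needed only for asymptotic normality. If $\sigma^2$ is constant, the conditional variance of $r_{n,k}(x)$ is at most $\sigma^2/k$ for all $x$.

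Weights of this kind go back to Sacks and Ylvisaker [18]; see also Donoho [6] and Armstrong and Kolesár [2]. Low [14] showed that linear estimates solve the bias–variance trade-off in Gaussian models. Asymptotic results on pointwise risk have relied on a regular density, as in Fan [7], or a regularly varying one, as in Gaïffas [8]. Nishida and Kanazawa [16] study stabilizing bandwidths for smooth densities. For $s\le1$, distribution-free bias bounds follow from the moments of nearest neighbor distances (Györfi et al. [9, Chap. 6], Biau and Devroye [3]), whose limits are treated by Penrose and Yukich [17]. For $s>1$, least squares estimates attain the optimal $L_2$ rate for arbitrary designs (Kohler [12]), but without pointwise control of the variance. The higher-order nearest neighbor bounds of Holzmann and Meister [10] and Viel, Truquet and Yamane [20] assume a density bounded below and geometric conditions on its support.

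Our results rest on two facts about (1), for $k\geq1$ and $\gamma=\infty$. First, for every $s$ and every design,
$$E\beta_k(X)^{d/s}\le Ck/n,$$
where $X$ is independent of the sample and $C$ depends only on $d$ and $s$. Second, if $k\to\infty$ and $k/n\to0$, then for $\mu$-almost every $x$,
$$(n/k)^{s/d}\beta_k(x)\ \xrightarrow{p}\ \kappa f(x)^{-s/d}.$$
Here $\kappa$ is a constant, and the limit is zero on the singular part of $\mu$. The singular part is similarly negligible in the quantization theorem of Bucklew and Wise [5].

To measure the cost of stabilization, let the errors be Gaussian with constant variance. For any estimate $T$, linear or not, put
$$V_T(x)=\sup_{r\in\mathcal F_x}E\operatorname{var}(T(x)\mid\mathbf X),\qquad B_T(x)^2=\sup_{r\in\mathcal F_x}E\big[E(T(x)\mid\mathbf X)-r(x)\big]^2 .$$
The maximum mean squared error at $x$ lies between $\frac12(V_T+B_T^2)$ and $V_T+B_T^2$. We compare the risks
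$$\mathcal L_n(\mu)=\inf_T\int (V_T+B_T^2)\,d\mu,\qquad \mathcal S_n(\mu)=\inf_T\Big\{\operatorname*{ess\,sup}_\mu V_T+\int B_T^2\,d\mu\Big\}.$$
The first allows a local variance and the second charges a common one. With $\rho=2s/(2s+d)$, Theorem 2 shows that
$$\sup_\mu\mathcal L_n(\mu)\asymp n^{-\rho},\qquad \sup_\mu\mathcal S_n(\mu)\asymp n^{-\min(\rho,1/2)} .$$
Thus equal precision costs nothing in the rate exactly when $d\ge2s$. For the twice differentiable functions of [15], this means $d\ge4$. For $d>2s$ and every design, the theorem also gives, with an explicit $C_*$,
$$n^\rho\mathcal L_n(\mu)\to C_*\int f^{1-\rho},\qquad n^\rho\mathcal S_n(\mu)\to C_*\Big(\int f^{1-2s/d}\Big)^{1-\rho}.$$
For $d=2s$ the last integral becomes the volume of the support, provided $f>0$ almost everywhere on it.

Theorem 1 treats non-Gaussian errors with unknown variance function. Under conditions on the response only, it shows that $k$ may be taken from a pilot estimate at almost every point of every design. This gives intervals of equal width for $r(x)$ itself. No estimate of $f$ is needed. A suitable pilot for $\sigma^2(x)$ is the sample variance of the responses at the $k_n$ nearest neighbors of $x$, with $k_n\to\infty$ and $k_n/n\to0$. We do not consider adaptation to unknown $s$.

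## 2. PRELIMINARIES

Write $|Q|$ for the volume of a dyadic cube $Q\subset I$, and $Q_j(x)$ for the dyadic cube of side $2^{-j}$ containing $x$.

Call $x$ *regular* if it is interior to $I$, $0<f(x)<\infty$, and the total variation of $\mu(dy)-f(x)\,dy$ on the ball of radius $h$ about $x$ is $o(h^d)$. Call $x$ *singular* if $\mu(Q_j(x))/|Q_j(x)|\to\infty$, and put $f(x)=\infty$ at such points. By the differentiation theorems for measures, Lebesgue-almost every $x$ with $f(x)>0$ is regular, and the singular part of $\mu$ is carried by the singular points. Hence $\mu$-almost every point is of one of these two kinds. Integrals of powers of $f$ are Lebesgue integrals over $\{0<f<\infty\}$.

Some exact constants will require one of the following conditions:

(D1) $d>2s$;

(D2) $d=2s$, and $f>0$ Lebesgue-almost everywhere on the support of $\mu$;

(D3) $f$ is bounded away from zero on $I$.

The conditions on the response are:

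(A1) $r$ is bounded, and $r(x+u)=p_x(u)+H(u)+o(|u|^s)$ as $u\to0$, where $p_x\in\mathcal P$, $H$ is continuous, and $H(cu)=c^sH(u)$ for $c>0$;

(A2) $\sigma^2(\cdot)$ is continuous at $x$, and $E(|Y-r(X)|^q\mid X=y)$ is bounded in $y$ for some $q>2$;

(G) $Y-r(X)$ is independent of $X$ and is $N(0,\sigma^2)$, with $\sigma>0$.

Under (A1), $r/L\in\mathcal F_x$ for some $L$. Throughout, $C$ denotes a constant not depending on $n$, $k$ or $\mu$. Outer integrals are meant if $V_T$ or $B_T$ is not measurable.

We first identify the kernel behind the constant $\kappa$ (compare [18]).

**Lemma 1.** *There is a $p_*\in\mathcal P$ such that $K(u)=\operatorname{sgn}(p_*(u))\,(|p_*(u)|-|u|^s)_+$ satisfies $\int Kp=p(0)$ for all $p\in\mathcal P$. The function $K$ is continuous with compact support. With $\kappa_1=\int|K(u)||u|^s\,du$ and $\kappa_2=\int K^2$, we have $K(0)=p_*(0)=\kappa_1+\kappa_2$.*

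*Proof.* Since $\deg p<s$, the support of $(|p|-|u|^s)_+$ is bounded, locally uniformly in $p$. The function
$$p\mapsto p(0)-\tfrac12\int(|p(u)|-|u|^s)_+^2\,du$$
is therefore continuously differentiable. It tends to $-\infty$ with $\|p\|$, as is seen by restricting the integral to the unit ball. At a maximizer $p_*$, the derivative in the direction $p$ is $p(0)-\int Kp=0$. Finally, take $p=p_*$ and use $Kp_*=K^2+|K||u|^s$. ∎

We put $\kappa=\kappa_1\kappa_2^{s/d}$. For $s\le2$ a constant $p_*$ serves, and with $c_d$ the volume of the unit ball,
$$\kappa=\frac{d}{d+2s}\Big(\frac{2(d+s)}{c_d(d+2s)}\Big)^{s/d}.$$
For $s=2$, $K$ is the Epanechnikov kernel.

The next lemma will give tightness regardless of the design.

**Lemma 2.** *For fixed $\gamma$ and $0<k<k'$, we have $\beta_k\le\beta_{k'}\le1$ and $\|w_k-w_{k'}\|^2\le 1/k-1/k'$.*

*Proof.* The first claim holds because the constraints are nested and $\beta(x,0)=1$. The vector $w_k$ is the point of least norm in the closed convex set
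$$\mathcal C_k=\{w:\beta(x,w)\le\beta_k,\ \max_i|w_i|\le\gamma\}.$$
Since $\mathcal C_k\subset\mathcal C_{k'}$, we have $\langle w_k-w_{k'},w_{k'}\rangle\ge0$. Hence $\|w_k-w_{k'}\|^2\le\|w_k\|^2-\|w_{k'}\|^2$, which suffices if $\|w_{k'}\|^2=1/k'$. Otherwise, by convexity, $w_{k'}$ minimizes $\beta(x,\cdot)$ under the cap alone. Then $\mathcal C_k=\mathcal C_{k'}$ and $w_k=w_{k'}$. ∎

All our lower bounds come from the information inequality, used as in [14].

**Lemma 3.** *Under (G), for every estimate $T$, every $x$ and every $g\in\mathcal F_x$,*
$$B_T(x)\ge g(x)-\sigma^{-1}\Big(nV_T(x)\int g^2\,d\mu\Big)^{1/2}.$$

*Proof.* We may assume that $V_T(x)$ and $B_T(x)$ are finite. For $|\theta|\le1$ let $M(\theta)=E(T(x)\mid\mathbf X)$ when $r=\theta g\in\mathcal F_x$. Given $\mathbf X$ this is a Gaussian shift family, so
$$M'(\theta)^2\le\sigma^{-2}\operatorname{var}_\theta(T(x)\mid\mathbf X)\sum_i g(X_i)^2 .$$
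Integration over $\theta$ and the Cauchy–Schwarz inequality give
$$E[M(1)-M(-1)]\le2\sigma^{-1}\Big(nV_T(x)\int g^2d\mu\Big)^{1/2}.$$
The left side is at least $2g(x)-2B_T(x)$. ∎

## 3. CONVERGENCE OF THE BIAS BOUND $\beta_k(\cdot)$

Say that a point $x$ of a dyadic cube $Q$ is *reproduced in $Q$* by $x_1,\dots,x_n$ if there are numbers $a_i$, vanishing unless $x_i\in Q$, with
$$\sum_i|a_i|\le2,\qquad \sum_ia_ip(x_i)=p(x)\quad\text{for all }p\in\mathcal P .$$
This property persists when $Q$ is enlarged or points are added. By the Hahn–Banach theorem, as in the norming set method of Jetter, Stöckler and Ward [11], it is equivalent to
$$|p(x)|\le2\max_{x_i\in Q}|p(x_i)|\quad\text{for all }p\in\mathcal P, \tag{2}$$
an empty maximum being zero.

By equivalence of norms on $\mathcal P$ and scaling, there is an integer $J=J(d,s)\geq1$ such that each $p\in\mathcal P$ varies by at most $\frac12\sup_Q|p|$ on every descendant of $Q$ of generation $J-1$. By (2), *if each of these descendants contains some $x_i$, then every point of $Q$ is reproduced in $Q$.*

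Call $Q$ *porous* for a set $F$ if $Q$ meets $F$ but some descendant of generation $J$ does not. Choose one such descendant, and let $W(Q)$ be the largest dyadic cube which contains it and misses $F$. Put $m=\dim\mathcal P$. Part (b) below is the familiar packing property of Whitney cubes.

**Lemma 4.** (a) *In any finite list of points, at most $5^m$ of those lying in $Q$ fail to be reproduced in $Q$ by the others. If one fails, then $Q$ is porous for the set of listed points.*

(b) *For any set $F$ and any family of distinct cubes porous for $F$,*
$$\sum|Q|\le J2^{dJ}\Big|\bigcup W(Q)\Big|\le J2^{dJ}.$$

*Proof.* (a) If $x_i$ fails, (2) gives $p_i\in\mathcal P$ with $p_i(x_i)=1$ and $|p_i(x_l)|<\frac12$ for the other $x_l\in Q$. The vectors $(p_i(x_l))_{x_l\in Q}$ lie in a space of dimension at most $m$. In the maximum norm they have length 1 and mutual distances greater than $\frac12$. Comparing volumes, there are at most $5^m$ of them.

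Also, if $x_i$ fails, some descendant of generation $J-1$ contains none of the other points. One of its children then contains no point at all.

(b) The cubes $W(Q)$ are maximal among those missing $F$, so any two are equal or disjoint. Each $Q$ is one of the first $J$ ancestors of $W(Q)$, and $|Q|\le2^{dJ}|W(Q)|$. ∎

Let $U_n(x)$ be the volume of the largest dyadic cube containing $x$ in which $x$ is not reproduced by $X_1,\dots,X_n$, and put $U_n(x)=0$ if there is none.

**Proposition 1.** *For every design, every $k\ge1$ and every $\gamma\ge1/k$,*
$$E\beta_k(X)^{d/s}\le Ck/n,\qquad C=C(d,s).$$

*Proof.* Put $X_0=X$. For $0\le i\le n$ let $Q^i$ be the largest dyadic cube containing $X_i$ in which $X_i$ is not reproduced by the other $n$ points, with $Q^i=\emptyset$ if there is none. By Lemma 4(a), each nonempty $Q^i$ is porous for $\{X_0,\dots,X_n\}$ and occurs at most $5^m$ times. By exchangeability and Lemma 4(b),
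$$(n+1)EU_n(X)=E\sum_{i=0}^n|Q^i|\le5^mJ2^{dJ}. \tag{3}$$

Next, there is a vector $a$ with $\sum|a_i|\le2$ and $\beta(x,a)\le CU_n(x)^{s/d}$. If $U_n(x)=1$, take $a=0$. If $0<U_n(x)<1$, take coefficients reproducing $x$ in the parent of the cube defining $U_n(x)$. If $U_n(x)=0$, then $x$ equals a sample point, which receives weight 1.

Let $j=\lceil k\rceil$. Since $\beta_k\le1$, we may assume $n\ge8j$. Form $8j$ disjoint blocks of $n'=\lfloor n/8j\rfloor\ge n/32k$ observations each (a similar splitting is used in [9, Chap. 6]). Let $U^{(1)},\dots,U^{(8j)}$ be the corresponding copies of $U_{n'}(x)$, and let $\tilde U$ be the $4j$-th smallest.

Average the vectors $a$ belonging to the $4j$ blocks with the smallest $U^{(l)}$. The resulting $w$ has $\|w\|^2\le1/j$ and $|w_i|\le1/(2j)$, so it is feasible in (1). By convexity, $\beta_k(x)\le C\tilde U^{s/d}$. At least half of the $U^{(l)}$ are as large as $\tilde U$. So for every nonnegative nondecreasing function $\psi$,
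$$\psi\Big(\frac{n}{Ck}\,\beta_k(x)^{d/s}\Big)\le\frac{2}{8j}\sum_{l=1}^{8j}\psi\big(n'U^{(l)}\big). \tag{4}$$
Take $\psi(z)=z$ and apply (3). ∎

*Remark.* Under (G), and for $r\in\mathcal F_x$, the interval $r_{n,k}(x)\pm(1+z_{\alpha/2}\sigma)k^{-1/2}$ has conditional coverage at least $1-\alpha$ whenever $\beta_k(x)\le k^{-1/2}$. Here $z_{\alpha/2}$ is the upper normal quantile. The set of $x$ where this condition fails is observable. By Proposition 1 its expected $\mu$-measure is at most $Ck^{1+d/2s}/n$.

We turn to the limit of $\beta_k$, beginning with the singular points.

**Lemma 5.** *For $\mu$-almost every singular $x$, $nU_n(x)\xrightarrow{p}0$.*

*Proof.* Fix a rational $\eta>0$ and put $n_Q=\lfloor\eta/|Q|\rfloor$. For $x\in Q$ let $\pi_Q(x)$ be the probability that $x$ is not reproduced in $Q$ by $n_Q$ observations. By Lemma 4(a) and exchangeability,
$$\int_Q\pi_Q\,d\mu\le\frac{5^m}{n_Q+1}\le\frac{5^m|Q|}{\eta}. \tag{5}$$
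For integers $M$ and $j_0$ let
$$F=\{x:\mu(Q_j(x))\ge M|Q_j(x)|\text{ for all }j\ge j_0\}.$$
By Lemma 4(b), the sum of (5) over all cubes porous for $F$ is finite. So for $\mu$-almost every $x$, $\pi_{Q_j(x)}(x)\to0$ along those $j$ for which $Q_j(x)$ is porous for $F$.

Suppose that $x\in F$, $j\ge j_0$, and $Q=Q_j(x)$ is not porous. Then every descendant of generation $J$ meets $F$, and so has mass at least $M2^{-dJ}|Q|$. If $x$ is not reproduced, one of these descendants is empty. Hence
$$\pi_Q(x)\le2^{dJ}\exp(-M2^{-dJ}n_Q|Q|),$$
and $n_Q|Q|\to\eta$ as $j\to\infty$. For every $M$, a singular point belongs to $F$ when $j_0$ is large. Letting $M\to\infty$, we conclude that $\pi_{Q_j(x)}(x)\to0$ for $\mu$-almost every singular $x$.

Given a large $n$, let $Q$ be the smallest dyadic cube containing $x$ with $|Q|\ge\eta/n$. Then $n_Q\le n$ and $|Q|<2^d\eta/n$. Therefore $P(nU_n(x)\ge2^d\eta)\le\pi_Q(x)\to0$. ∎

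**Lemma 6.** *Under any one of (D1)–(D3), the sequence $(nU_n(X))^{2s/d}$ is uniformly integrable.*

*Proof.* Under (D1) this follows from (3). Under (D3), the empty descendant argument gives
$$P(U_n(x)\ge|Q|)\le2^{dJ}\exp(-2^{-dJ}n|Q|\inf f)\qquad\text{for }x\in Q,$$
so $nU_n(X)$ has uniformly exponential tails.

Assume (D2). With the notation of Proposition 1, let $\mathcal W$ be the union of the $W(Q^i)$ for which $|Q^i|>M/n$. As in (3),
$$(n+1)E\big[U_n(X);\,nU_n(X)>M\big]\le C\int_IP(y\in\mathcal W)\,dy. \tag{6}$$
Lebesgue-almost every $y$ is either regular or outside the support of $\mu$.

Let $y$ be regular. If $y\in\mathcal W$, then the smallest dyadic cube containing $y$ with volume above $2^{-dJ}M/n$ is empty. Hence
$$\limsup_nP(y\in\mathcal W)\le\exp(-2^{-dJ}Mf(y)).$$

Let $y$ lie outside the support. Only finitely many dyadic cubes containing $y$ have positive mass. So $P(y\in\mathcal W)\to0$ will follow if each fixed $Q$ with $\mu(Q)>0$ occurs among the $Q^i$ with probability tending to zero. Let $S$ be the support of the restriction of $\mu$ to $Q$. The restrictions of polynomials in $\mathcal P$ to $S$ form a finite-dimensional space. Hence $S$ can be covered by finitely many relatively open sets, on each of which every $p\in\mathcal P$ varies by at most $\frac12\max_S|p|$. With probability tending to one, each of these sets contains two sample points from $Q$. Then, by (2), every $X_i\in Q$ is reproduced in $Q$ by the others.

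By dominated convergence, the right side of (6) tends to zero as $n\to\infty$ and then $M\to\infty$. ∎

At a regular point, the weights (1) turn out to be asymptotically kernel weights with the stabilizing bandwidth. Put
$$h_k=\Big(\frac{\kappa_2k}{nf(x)}\Big)^{1/d},\qquad \tilde w_{k,i}=\frac{1}{\kappa_2k}K\Big(\frac{X_i-x}{h_k}\Big).$$

**Lemma 7.** *Let $x$ be regular, and let $N\to\infty$, $N/n\to0$, $N\gamma\to\infty$ and $0<a\le b<\infty$. Uniformly for $k\in[aN,bN]$, in probability,*
$$h_k^{-s}\beta_k(x)\to\kappa_1,\qquad k\|w_k-\tilde w_k\|^2\to0 .$$
*Under (A1), in the same sense, $h_k^{-s}\big(\sum_iw_{k,i}r(X_i)-r(x)\big)\to\int KH$.*

*Proof.* Write $h=h_k$ and $u_i=(X_i-x)/h$. Let $\nu_n$ put mass $1/(\kappa_2k)$ at each $u_i$. For $k=N$, regularity of $x$ and Chebyshev's inequality show that $\nu_n$ converges vaguely to Lebesgue measure, in probability. Passing to subsequences, we may assume that it converges almost surely. By dilation, the same convergence then holds for every sequence $k\in[aN,bN]$. It suffices to argue along one such sequence.

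Write $w_i=\omega_i/(\kappa_2k)$, and let $\nu_n(\omega g)$ stand for $\sum_iw_ig(u_i)$, with similar notation for other functions of $\omega$. The variance constraint is $\nu_n(\omega^2)\le\kappa_2$, and
$$h^{-s}\beta(x,w)=D+\nu_n(|\omega||u|^s),\qquad D=\sum_{|\alpha|<s}h^{|\alpha|-s}\big|\nu_n(\omega u^\alpha)-1_{\{\alpha=0\}}\big| .$$

For an upper bound, fix $\theta>1$ and try
$$\omega_i=\theta^{-d}K(u_i/\theta)+(1-|u_i|)_+\,p_n(u_i),$$
where $p_n\in\mathcal P$ is chosen to make $D=0$. The matrix of this linear system tends to a positive definite matrix, and by Lemma 1 its right side tends to zero. So $p_n\to0$. Then $\nu_n(\omega^2)\to\theta^{-d}\kappa_2<\kappa_2$ and $\max_i|w_i|=O(1/k)$, so these weights are eventually feasible. They give $\limsup h^{-s}\beta_k\le\theta^s\kappa_1$. Letting $\theta\downarrow1$,
$$\limsup h^{-s}\beta_k\le\kappa_1. \tag{7}$$

For a lower bound, choose $M$ such that $|p_*(u)|\le\frac12|u|^s$ for $|u|>M$. Then $K=0$ for $|u|>M$, while $|p_*-K|\le|u|^s$ everywhere. With $A=\nu_n(|\omega||u|^s1_{\{|u|>M\}})$, it follows that
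$$\nu_n(|\omega||u|^s)\ge\nu_n(\omega p_*)-\nu_n(\omega K)+\tfrac12A .$$
For small $h$ we have $\nu_n(\omega p_*)\ge p_*(0)-\frac12D$. For feasible weights,
$$2\nu_n(\omega K)\le\kappa_2+\nu_n(K^2)-\nu_n((\omega-K)^2).$$
Since $p_*(0)=\kappa_1+\kappa_2$ and $\nu_n(K^2)\to\kappa_2$, we obtain
$$h^{-s}\beta(x,w)\ge\kappa_1+o(1)+\tfrac12\big[D+A+\nu_n((\omega-K)^2)\big].$$
Compare this with (7) for $w=w_k$. We find that $h^{-s}\beta_k\to\kappa_1$ and that the three terms in brackets tend to zero. This proves the first two claims.

Under (A1) put $g_n(u)=h^{-s}[r(x+hu)-p_x(hu)]$. Then $|g_n(u)|\le L|u|^s$, and $g_n\to H$ uniformly on $|u|\le M$. The normalized bias equals $\nu_n(\omega g_n)+O(D)$. The part of $\nu_n(\omega g_n)$ from $|u|>M$ is $O(A)$. In the remaining part, $\omega$ may be replaced by $K$, by the Cauchy–Schwarz inequality. The limit is therefore $\int KH$. ∎

**Proposition 2.** *For every design there is a $\mu$-null set, depending only on $\mu$ and $s$, outside which*
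$$(n/k)^{s/d}\beta_k(x)\xrightarrow{p}\kappa f(x)^{-s/d}$$
*whenever $k\to\infty$, $k/n\to0$ and $k\gamma\to\infty$. Under any one of (D1)–(D3), moreover,*
$$(n/k)^{2s/d}E\beta_k(X)^2\to\kappa^2\int f^{1-2s/d}.$$

*Proof.* At regular points apply Lemma 7. At singular points apply Lemma 5 and (4), with $\psi$ the indicator of $(\varepsilon,\infty)$. For the second claim take $\psi(z)=z^{2s/d}$ in (4). This bounds $(n/k)^{2s/d}\beta_k(X)^2$ by a constant times an average of copies of $(n'U_{n'}(X))^{2s/d}$. By Lemma 6 such averages are uniformly integrable. ∎

## 4. WEAK CONVERGENCE OF THE PROCESS $R_n(\cdot)$

Let $N=N_n\to\infty$ satisfy $N^{1/2}(N/n)^{s/d}\to\tau<\infty$. The choice $N=n^\rho$ gives $\tau=1$. Take $\gamma=N^{-3/4}$, fix $0<a<b<\infty$, and define the error process
$$R_n(t)=N^{1/2}\big[r_{n,tN}(x)-r(x)\big],\qquad a\le t\le b .$$
Its paths are continuous by Lemma 2.

**Theorem 1.** *Let $\mu$ be any design. Suppose that $x$ is regular or singular, lies outside the null set of Proposition 2, and satisfies (A1) and (A2).*

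(a) *The sequence $R_n(\cdot)$ is tight in $C[a,b]$. Hence $R_n(\hat t_n)-R_n(t_0)\xrightarrow{p}0$ for any statistics $\hat t_n\xrightarrow{p}t_0\in(a,b)$.*

(b) *If $x$ is regular, then $R_n\Rightarrow R$, where $R$ is Gaussian with*
$$ER(t)=\tau\Big(\frac{\kappa_2t}{f(x)}\Big)^{s/d}\int KH,\qquad \operatorname{cov}(R(t),R(t'))=\frac{\sigma^2(x)}{\kappa_2tt'}\int K\Big(\frac{u}{t^{1/d}}\Big)K\Big(\frac{u}{t'^{1/d}}\Big)du .$$
*In particular, $\operatorname{var}R(t)=\sigma^2(x)/t$.*

(c) *If $x$ is singular, the Lévy distance between the law of $R_n(t)$ given $\mathbf X$ and the centered normal law with variance $\sigma^2(x)N\|w_{tN}\|^2\le\sigma^2(x)/t$ tends to zero in probability.*

(d) *Let $\tau=0$, $\sigma^2(x)>0$ and $\hat\sigma_n^2\xrightarrow{p}\sigma^2(x)$. The interval*
$$r_{n,N\hat\sigma_n^2}(x)\pm z_{\alpha/2}N^{-1/2}$$
*covers $r(x)$ with probability tending to $1-\alpha$ if $x$ is regular. If $x$ is singular, the lower limit of this probability is at least $1-\alpha$.*

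*Remark.* If $s=2$ and $r$ is twice differentiable at $x$, then
$$ER(t)=\frac{\tau\kappa}{2d}\Big(\frac{t}{f(x)}\Big)^{2/d}\Delta r(x).$$
No derivative of $f$ appears or is assumed to exist. By (a), the value of $t$ minimizing $ER(t)^2$, if interior to $[a,b]$, can also be replaced by any consistent pilot estimate.

*Proof.* Put $e_i=Y_i-r(X_i)$, and write $R_n=\zeta_n+Z_n$, where
$$\zeta_n(t)=N^{1/2}\Big(\sum_iw_{tN,i}r(X_i)-r(x)\Big),\qquad Z_n(t)=N^{1/2}\sum_iw_{tN,i}e_i .$$
At a regular point, Lemma 7 shows that $\zeta_n(t)\to ER(t)$ uniformly in $t$, in probability. At a singular point, $\sup_t|\zeta_n(t)|\le LN^{1/2}\beta_{bN}(x)\xrightarrow{p}0$ by Lemma 2 and Proposition 2. In both cases $\beta_{bN}(x)=O_p(N^{-1/2})$.

Given $\mathbf X$, the $e_i$ are independent and centered, with bounded $q$-th moments. The Marcinkiewicz–Zygmund and Minkowski inequalities, with Lemma 2, give
$$E|Z_n(t)-Z_n(t')|^q\le C\,E\big(N\|w_{tN}-w_{t'N}\|^2\big)^{q/2}\le C|t-t'|^{q/2}.$$
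Also $EZ_n(a)^2$ is bounded. Since $q/2>1$, $Z_n$ is tight by Billingsley [4, Theorem 12.3]. This proves (a).

The cap on the weights gives Lyapunov's condition,
$$N^{q/2}\sum_i|w_{tN,i}|^q\le a^{-1}(N^{1/2}\gamma)^{q-2}\to0 .$$
It also localizes the variance. For each $\delta>0$,
$$N\sum_{|X_i-x|>\delta}w_{tN,i}^2\le N\gamma\,\delta^{-s}\beta_{bN}(x)=O_p(N^{-1/4}).$$
By continuity of $\sigma^2(\cdot)$ at $x$, it follows that
$$\operatorname{cov}(Z_n(t),Z_n(t')\mid\mathbf X)=\sigma^2(x)N\langle w_{tN},w_{t'N}\rangle+o_p(1).$$
Lyapunov's theorem now yields (c).

At a regular point, Lemma 7 lets us replace $w$ by $\tilde w$ in the inner product. The vague convergence of $\nu_n$ then gives the covariance in (b). Convergence of the finite-dimensional distributions follows by the Cramér–Wold device, and (b) follows from (a). For (d), choose $a<\sigma^2(x)<b$ and apply (a)–(c) with $t_0=\sigma^2(x)$. ∎

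## 5. CONVERGENCE OF THE RISKS $\mathcal L_n(\cdot)$ AND $\mathcal S_n(\cdot)$

In this section (G) is assumed and $\gamma=\infty$. Then $T=r_{n,k}$ satisfies
$$V_T(x)\le\sigma^2/k,\qquad B_T(x)^2\le E\beta_k(x)^2\qquad\text{for all }x. \tag{8}$$
We first show that no estimate does better at a regular point, even if it uses $\mu$.

**Lemma 8.** *Let $x$ be regular and $k/n\to0$. If $V_{T_n}(x)\le\sigma^2/k$, then*
$$\liminf\,(n/k)^{s/d}B_{T_n}(x)\ge\kappa f(x)^{-s/d}.$$

*Proof.* With $h=h_k$, put $g(y)=h^sK((y-x)/h)$. This differs from the polynomial $h^sp_*((y-x)/h)$ by at most $|y-x|^s$. The coefficients of that polynomial in $y-x$ tend to zero, so $g\in\mathcal F_x$ for large $n$. By regularity,
$$(n/k)\int g^2d\mu=\kappa_2^2h^{2s}(1+o(1)).$$
Since $g(x)=(\kappa_1+\kappa_2)h^s$, Lemma 3 gives $B_{T_n}(x)\ge\kappa_1h^s(1+o(1))$. ∎

We come to the main theorem. Put
$$\mathcal I=\int f^{1-2s/d}\in[0,\infty],\qquad C_*=\Big(1+\frac{2s}{d}\Big)\Big(\frac{d\sigma^2}{2s}\Big)^{\rho}\kappa^{2(1-\rho)} .$$

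**Theorem 2.** *Assume (G). All infima are over all estimates.*

(a) *Suppose that one of (D1)–(D3) holds, $k\to\infty$ and $k/n\to0$. Then*
$$\inf\Big\{\int B_T^2\,d\mu:\ V_T\le\sigma^2/k\ \ \mu\text{-a.e.}\Big\}=(k/n)^{2s/d}\big(\kappa^2\mathcal I+o(1)\big),$$
*and $r_{n,k}$ attains this value.*

(b) *For every $d$, $s$ and $\mu$,*
$$\lim n^\rho\mathcal L_n(\mu)=C_*\int f^{1-\rho},\qquad \liminf n^\rho\mathcal S_n(\mu)\ge C_*\mathcal I^{1-\rho}.$$
*Under any one of (D1)–(D3), $n^\rho\mathcal S_n(\mu)\to C_*\mathcal I^{1-\rho}$.*

(c) *With constants depending only on $d$, $s$ and $\sigma$,*
$$\sup_\mu\mathcal L_n(\mu)\asymp n^{-\rho},\qquad \sup_\mu\mathcal S_n(\mu)\asymp\begin{cases}n^{-\rho},&d\ge2s,\\ n^{-1/2},&d<2s.\end{cases}$$

*Remark.* If $d=2s$, then $n^{1/2}\mathcal S_n(\mu)\to2\sigma\kappa$ for every design whose density is positive almost everywhere on $I$, however irregular it is. If $d<2s$, the price of stabilization can be unbounded even for a fixed smooth density. For $f(y)$ proportional to $y_1^c$ with $c\ge d/(2s-d)$, we have $\mathcal I=\infty$, and so $\mathcal S_n/\mathcal L_n\to\infty$.

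The rates in (c) are unchanged under the customary criterion, in which $r$ ranges over a Hölder ball of order $s$ and the supremum is taken outside the integral. Indeed, such a ball lies in a fixed multiple of every $\mathcal F_x$. The lower bound $n^{-\rho}$ is due to Stone [19], and the proof of the lower bound $n^{-1/2}$ uses only linear functions.

*Proof.* (a) The upper bound follows from (8) and Proposition 2. The lower bound follows from Lemma 8 and Fatou's lemma.

(b) Let $N=n^\rho$, so that $N(tN/n)^{2s/d}=t^{2s/d}$. For $z\in[0,\infty]$, calculus gives
$$\phi(z):=\inf_{t>0}\big(\sigma^2/t+\kappa^2zt^{2s/d}\big)=C_*z^{1-\rho}.$$
Consider any estimates $T_n$, and a subsequence along which $N\operatorname{ess\,sup}V_{T_n}\to v<\infty$. For every $t<\sigma^2/v$, Lemma 8 applies with $k=tN$ at almost every regular point. By Fatou's lemma,
$$\liminf N\int B_{T_n}^2\,d\mu\ge\kappa^2t^{2s/d}\mathcal I .$$
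Letting $t\uparrow\sigma^2/v$ shows that $\liminf N\mathcal S_n\ge\phi(\mathcal I)$. Under one of (D1)–(D3), part (a) with $k=tN$ gives the matching upper bound.

The same argument at a single regular point gives
$$\liminf N\big(V_{T_n}(x)+B_{T_n}(x)^2\big)\ge\phi\big(f(x)^{-2s/d}\big).$$
By Fatou's lemma,
$$\liminf N\mathcal L_n\ge\int\phi(f^{-2s/d})\,d\mu=C_*\int f^{1-\rho}.$$

For the upper bound, use at each $x$ the integer $k\in[1,n]$ which minimizes $\sigma^2/k+\beta_k(x)^2$, and call the minimum $G_n(x)$. This choice depends on the data only through $\mathbf X$, so $\mathcal L_n\le EG_n(X)$. By Proposition 2,
$$NG_n(X)\le\phi\big(f(X)^{-2s/d}\big)+o_p(1).$$
By Proposition 1 and Markov's inequality, for integers $1\le k\le n$,
$$P\big(G_n(X)>2\sigma^2/k\big)\le P\big(\beta_k(X)^2>\sigma^2/k\big)\le C(k/N)^{1+d/2s}.$$
The outer inequality is trivial for $k>n$. Since $G_n\le\sigma^2+1$, taking $k=\lceil2\sigma^2N/z\rceil$ yields
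$$P(NG_n(X)>z)\le Cz^{-1-d/2s},\qquad z\ge1, \tag{9}$$
uniformly in $n$ and $\mu$. So $NG_n(X)$ is uniformly integrable, and the upper bound follows.

(c) By (9), $\sup_\mu\mathcal L_n\le Cn^{-\rho}$. Part (b) for the uniform design gives the reverse bound, and $\mathcal S_n\ge\mathcal L_n$.

Proposition 1 implies
$$E\beta_k(X)^2\le C(k/n)^{\min(2s/d,1)},$$
by Jensen's inequality if $d\ge2s$, and because $\beta_k\le1$ if $d<2s$. The upper bounds for $\mathcal S_n$ follow from (8), with $k=n^\rho$ and $k=n^{1/2}$ respectively.

Finally, let $\mu$ put mass $n^{-1/2}$ at $x=(\frac12,0,\dots,0)$ and the rest at the origin. The function $g(y)=y_1/2$ belongs to $\mathcal F_x$ for every $s$. Lemma 3 gives
$$B_T(x)\ge\tfrac14\Big(1-\sigma^{-1}\big(n^{1/2}V_T(x)\big)^{1/2}\Big).$$
So either $V_T(x)\ge\frac14\sigma^2n^{-1/2}$, or $\int B_T^2\,d\mu\ge\frac1{64}n^{-1/2}$. This completes the proof. ∎

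The positivity requirement in (D2) cannot be dropped. Let $d=2s$ and $\mu=\sum_{l\ge1}2^{-l}\mu_l$, where $\mu_l$ is uniform on the centers of the dyadic cubes of side $2^{-l}$. Then $\mathcal I=0$, and the interior of each such cube has mass at most $2^{1-l(d+1)}$. Take the least $l$ with $2^{3-l(d+1)}\le k/n$. At each atom $x$ of $\mu_l$, apply Lemma 3 to $g(y)=(2^{-(l+1)s}-|y-x|^s)_+$. If $V_T(x)\le\sigma^2/k$, this gives $B_T(x)\ge g(x)/2$. Hence $\int B_T^2\,d\mu\ge ck/n$ for some $c>0$, and the formula in (a) fails.
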